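\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sat}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}

\title{Multiclass Information Thresholds and the Contraction of Bayesian Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balayla's information threshold is the prior $\phi$ at which a binary prior vs.\ posterior curve bends most sharply. There the posterior $\rho$ equals $1-\phi$. We determine the thresholds for any number of classes. They are the solutions of
\[
\sum_i \frac{(\rho_i+\phi_i)^2}{\rho_i-\phi_i}=0,
\]
and they form one hypersurface for each gap between consecutive likelihoods. Our main result concerns the region beyond the first hypersurface. On it, the local influence of the prior is log-convex under logarithmic pooling. Consequently, Bayes' rule brings \emph{any} two priors in the region closer together, in Kullback--Leibler divergence and in every R\'enyi divergence of order below 1, by a sharp factor. No larger open region has this property. On the first hypersurface the leading class satisfies the sharp bounds $1\le\phi_1+\rho_1<1+1/\Lambda$, where $\Lambda$ is its likelihood ratio against its strongest rival. Finally, the binary cutoff $\phi_1>1/(1+\sqrt\Lambda)$ suffices in all multiclass systems if and only if $\Lambda\ge4$.
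\end{abstract}

\section{Glossary of Notation}
Throughout, there are $n\ge2$ mutually exclusive classes and one observed piece of evidence. Priors belong to the open simplex $\Delta$ of strictly positive probability vectors. Table 1 collects the notation.

\begin{center}
\begin{tabular}{|l|c|p{7cm}|}
\hline
\multicolumn{3}{|l|}{\textbf{Table 1. Notation}}\\ \hline
Likelihoods & $\ell_i$ & Probability of the evidence in class $i$, with $\ell_1>\ell_2\ge\dots\ge\ell_n>0$\\ \hline
Prior & $\phi$ & A point of $\Delta$\\ \hline
Marginal likelihood & $Z$ & $\sum_i\ell_i\phi_i$\\ \hline
Posterior & $\rho=\rho(\phi)$ & $\rho_i=\ell_i\phi_i/Z$\\ \hline
Leading ratio & $\Lambda$ & $\ell_1/\ell_2$\\ \hline
Binary threshold & $\phi_e$ & $1/(1+\sqrt\Lambda)$\\ \hline
Influence of the prior & $\lambda(\phi)$ & Maximum of $\Var_\rho v/\Var_\phi v$ over nonconstant $v\in\mathbb R^n$\\ \hline
Saturated region & $\Sat$ & $\{\phi\in\Delta:\lambda(\phi)<1\}$\\ \hline
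\end{tabular}
\end{center}

\section{Shared Evidence and Disagreement}
Two observers who see the same evidence may disagree more afterwards than before. We measure their disagreement by the R\'enyi divergence \cite{vEH}
\[
D_\alpha(\phi\|\phi')=\frac1{\alpha-1}\log\sum_i\phi_i^{\alpha}(\phi_i')^{1-\alpha}.
\]
Its limit $D_1$ is the Kullback--Leibler divergence, and $D_{1/2}$ is an increasing function of the Hellinger distance. If $\phi_i'\propto\phi_ie^{\varepsilon v_i}$ with $v$ nonconstant, then $\rho_i'\propto\rho_ie^{\varepsilon v_i}$. Taylor expansion gives $D_\alpha(\phi\|\phi')=\frac\alpha2\varepsilon^2\Var_\phi v+o(\varepsilon^2)$, so
\begin{equation}\label{local}
\lim_{\varepsilon\to0}\frac{D_\alpha(\rho\|\rho')}{D_\alpha(\phi\|\phi')}=\frac{\Var_\rho v}{\Var_\phi v}.
\end{equation}
Thus $\lambda$ is the largest factor by which the evidence multiplies an infinitesimal disagreement. This measure of local influence goes back to McCulloch \cite{McC}; see also \cite{GW}. Baksalary and Pukelsheim \cite{BP} characterized when one multinomial covariance matrix dominates another, which is the pointwise condition $\lambda\le1$.

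For priors a finite distance apart, Sprungk \cite{Spr} and Wang and Gorodetsky \cite{WG} proved Lipschitz bounds with constants that depend on the marginal likelihood. The latter authors also gave sufficient conditions on a pair of priors for an update to reduce their distance. Here we find the largest open region on which updating reduces disagreement, together with the sharp factor. To our knowledge, neither this result nor the convexity behind it has appeared before.

\section{Bayes' Theorem in Classification Systems}
\subsection{Two Classes}
A binary system with true positive rate $a$ and true negative rate $b$ has $\ell_1=a$ and $\ell_2=1-b$. Balayla located the maximum curvature of the graph of $\rho_1$ against $\phi_1$ at $\phi_e$ \cite{B20}, and bounded several accuracy scores beyond that point \cite{B21}. Theorem 1 of \cite{B22} states that $\phi_1+\rho_1=1$ there. It also asserts that, for ``sufficiently adequate'' systems, raising the prior further has little effect on the posterior. In this case $\lambda=\ell_1\ell_2/Z^2$ is the slope of the graph, and $\Sat$ is the interval $\phi_1>\phi_e$.

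\subsection{Three or More Classes}
Multiclass systems are handled in \cite{B22} by merging all rivals of one class. The likelihood of the merged class then depends on the prior, and disagreement about the rivals is discarded. We keep all $n$ classes.

This creates a difficulty that is absent when $n=2$. Two priors may each have influence below 1 without any evident control on the priors between them. The appropriate intermediate priors turn out to be the \emph{logarithmic pools}
\begin{equation}\label{pool}
\phi^{(t)}_i\propto\phi_i^{\,t}(\phi_i')^{1-t},\qquad 0\le t\le1 .
\end{equation}
They trace a straight segment in the log-odds coordinates $x_j=\log(\phi_j/\phi_1)$, $j\ge2$. Pooling commutes with Bayes' rule, a well-known property \cite{Gen} that is immediate from \eqref{pool}.

\section{Properties of the Map $\rho(\phi)$}
\subsection{Curvature}
Move the prior along a line $\phi+tu$, where $u\ne0$ and $\sum_iu_i=0$. Put
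\[
s=\frac1Z\sum_i\ell_iu_i,\qquad w_i=\frac{\ell_iu_i}{Z}-s\rho_i .
\]
Bayes' rule gives $\rho(\phi+tu)=\rho+tw/(1+st)$. Here $w\ne0$, since $w=0$ would give $u=s\phi$ and hence $u=0$. Measuring both displacements in a norm $\|\cdot\|$ yields the plane prior vs.\ posterior curve
\[
t\longmapsto\Big(t\|u\|,\ \frac{t\|w\|}{1+st}\Big),\qquad \phi+tu\in\Delta .
\]
Its curvature is
\begin{equation}\label{kappa}
\kappa(t)=\frac{2|s|\,\|u\|\,\|w\|}{\big[\|u\|^2(1+st)^2+\|w\|^2(1+st)^{-2}\big]^{3/2}} .
\end{equation}
A threshold should not depend on how displacements are measured. We therefore call $\phi$ an \emph{information threshold} if there is a direction $u$ such that, for every norm, $\kappa$ has a strict maximum at $t=0$. When $n=2$ there is only one line, all norms on it are proportional, and this is the definition of \cite{B22}.

Define
\[
F(z)=\sum_i\frac{\rho_i}{\ell_i-z},\qquad \Theta(\phi)=\sum_i\frac{(\rho_i+\phi_i)^2}{\rho_i-\phi_i}.
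\]
We have $\rho_i-\phi_i=\phi_i(\ell_i-Z)/Z$ and $(\rho_i+\phi_i)^2=4\rho_i\phi_i+(\rho_i-\phi_i)^2$. Hence $\Theta$ is defined exactly when $Z$ differs from every $\ell_i$, and then
\begin{equation}\label{theta}
\Theta(\phi)=4ZF(Z).
\end{equation}

\begin{lem}\label{sheets}
A prior is an information threshold if and only if $\Theta$ is defined and vanishes there. For each $k$ with $\ell_k>\ell_{k+1}$, the thresholds with $\ell_{k+1}<Z<\ell_k$ form a nonempty connected analytic hypersurface $\T_k$ of $\Delta$.
\end{lem}

\begin{proof}
By \eqref{kappa}, $\kappa$ has a strict maximum at $0$ exactly when $s\ne0$ and $\|u\|=\|w\|$. This equality holds for every norm exactly when $w=\pm u$. If $w=-u$, then $(1+\ell_i/Z)u_i=s\rho_i$, so all the $u_i$ have the sign of $s$. This is impossible. The equation $w=u$ reads
\[
(\ell_i-Z)u_i=sZ\rho_i .
\]
With $s\neq0$ it forces $Z\ne\ell_i$ for all $i$, and $\sum_iu_i=0$ becomes $F(Z)=0$. Conversely, if $F(Z)=0$, the direction $u_i=Z\rho_i/(\ell_i-Z)$ has $s=1$ and $w=u$. Now use \eqref{theta}.

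For the second assertion, let $d$ range over the vectors whose first $k$ entries are positive with sum $1$ and whose other entries are negative with sum $-1$. These form a convex set of dimension $n-2$. For $z\in(\ell_{k+1},\ell_k)$ set
\[
h_d(z)=\sum_i\frac{d_iz}{\ell_i-z}=\sum_i\frac{d_i\ell_i}{\ell_i-z},\qquad
\phi_i=\frac{d_iz}{(\ell_i-z)h_d(z)} .
\]
This prior has $Z=z$ and $\rho-\phi=d/h_d(z)$. Conversely, each prior with $\ell_{k+1}<Z<\ell_k$ arises from $z=Z$ and $d=2(\rho-\phi)/\|\rho-\phi\|_1$. So $(d,z)$ are analytic coordinates on this set of priors. Differentiation gives $h_d'(z)=h_d(z)F(z)$, where $F$ belongs to the prior $(d,z)$. Moreover $h_d''>0$, and $h_d\to\infty$ at both ends of the interval. Each $d$ therefore has exactly one threshold $z(d)$, which is analytic in $d$ by the implicit function theorem.
\end{proof}

\subsection{Influence of the Prior}
On $(\ell_2,\ell_1)$ we have $F'>0$, and $F$ runs from $-\infty$ to $+\infty$. Let $\mu=\mu(\phi)$ be its root in this interval. It depends smoothly on $\phi$. The next lemma is a standard secular equation computation \cite{Gol}, and the resulting pointwise test is in substance that of \cite{BP}.

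\begin{lem}\label{secular}
We have $\lambda=\mu/Z$. The maximum defining $\lambda$ is attained exactly at the nonconstant affine functions of $f_i=\mu/(\ell_i-\mu)$. Consequently,
\begin{equation}\label{region}
\Sat=\{Z>\ell_2,\ \Theta>0\},\qquad \T_1=\{\lambda=1\}.
\end{equation}
\end{lem}

\begin{proof}
We have $\E_\rho f=0$ and $\rho_if_i=(\mu/Z)\phi_i(f_i+1)$. Summing over $i$ gives $\E_\phi f=-1$. Multiplying by $f_i$ before summing gives $\Var_\rho f=(\mu/Z)\Var_\phi f$. Thus $\lambda Z\ge\mu>\ell_2$.

Let $v$ be a maximizer, shifted so that $\E_\rho v=0$, and let $c=\E_\phi v$. Stationarity gives $\rho_iv_i=\lambda\phi_i(v_i-c)$, that is,
\[
(\ell_i-\lambda Z)v_i=-\lambda Zc .
\]
If $c=0$, then $v_j=0$ for $j\ge2$, and $\E_\rho v=0$ forces $v=0$. Hence $c\ne0$, $v_i$ is proportional to $1/(\ell_i-\lambda Z)$, and $F(\lambda Z)=0$. Since $F<0$ on $(\ell_1,\infty)$, we get $\lambda Z=\mu$. Finally, \eqref{region} follows from \eqref{theta}, the inequality $Z<\ell_1$, and the monotonicity of $F$ on $(\ell_2,\ell_1)$.
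\end{proof}

\subsection{A Differential Inequality}
The main step is to show that $\log\lambda$ is convex in the log-odds wherever $\lambda\le1$. We use a reverse Cauchy--Schwarz inequality of the kind associated with Acz\'el. If $c_1>0$, $c_j<0$ for $j\ge2$, and $\sum_ic_i\ge0$, then
\begin{equation}\label{rcs}
\sum_ic_ig_i=0\quad\Longrightarrow\quad\sum_ic_ig_i^2\le0 .
\end{equation}
Indeed, $(c_1g_1)^2=\big(\sum_{j\ge2}|c_j|g_j\big)^2\le c_1\sum_{j\ge2}|c_j|g_j^2$.

\begin{lem}\label{key}
Fix $v\in\mathbb R^n$ and consider the path of priors proportional to $\phi_ie^{tv_i}$. Let $m=\log\mu$ and $V=\E_\rho f^2$, and let dots denote derivatives in $t$. At every point of the path,
\begin{equation}\label{diffineq}
\frac{d^2}{dt^2}\log\lambda\ \ge\ (1-\lambda)\Big(\Var_\phi v+\frac{V\dot m^2}{\lambda}\Big).
\end{equation}
\end{lem}

\begin{proof}
It suffices to work at $t=0$. Write $\E=\E_\rho$, and put
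\[
y_i=1+f_i=\frac{\ell_i}{\ell_i-\mu},\qquad C=\E[f^2y].
\]
Both $f$ and $y$ are positive in the first coordinate and negative in all others. Since $\E[1/\ell]=1/Z$, we have
\begin{equation}\label{moments}
\E f=0,\qquad \E y=1,\qquad \E[fy]=V,\qquad \E[1/y]=1-\lambda .
\end{equation}
In particular, \eqref{rcs} applies both to $c_i=\rho_if_i$ and to $c_i=\rho_iy_i$.

\emph{Step 1: the weights $\rho_if_i$.} Along the path, $m$ is determined by
\[
\sum_i\rho_i\,e^{tv_i}f_i(m)=0,\qquad f_i(m)=\frac{e^m}{\ell_i-e^m},
\]
where $\rho$ is the posterior at $t=0$. The first two derivatives of $f_i$ in $m$ are $f_iy_i$ and $f_iy_i^2+f_i^2y_i$. Differentiating once and twice in $t$ gives
\begin{align}
\E[f(v+\dot my)]&=0,\label{first}\\
\E[f(v+\dot my)^2]+C\dot m^2+V\ddot m&=0.\label{second}
\end{align}
By \eqref{rcs} and \eqref{first}, the first term of \eqref{second} is nonpositive. Therefore
\begin{equation}\label{step1}
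V\ddot m\ge-C\dot m^2 .
\end{equation}

\emph{Step 2: the weights $\rho_iy_i$.} For real $\beta$, let $g=f+\beta/y-(V+\beta)$. From \eqref{moments},
\[
\E[yg]=0,\qquad \E[yg^2]=C-V^2-2\beta V-\lambda\beta^2 .
\]
The second expression is nonpositive by \eqref{rcs}. Taking $\beta=-V/\lambda$ gives $-C\ge(1-\lambda)V^2/\lambda$. With \eqref{step1}, this yields
\begin{equation}\label{step2}
\ddot m\ge(1-\lambda)V\dot m^2/\lambda .
\end{equation}

\emph{Step 3: the marginal likelihood.} Along the path,
\[
\log Z=\log\sum_i\ell_i\phi_ie^{tv_i}-\log\sum_i\phi_ie^{tv_i}.
\]
Its second derivative is $\Var_\rho v-\Var_\phi v\le-(1-\lambda)\Var_\phi v$. Since $\log\lambda=m-\log Z$, this and \eqref{step2} prove \eqref{diffineq}.
\end{proof}

\section{Properties of the Multiclass Threshold}
We can now state the main result.

\begin{thm}\label{main}
Let $n\ge2$ and $\ell_1>\ell_2\ge\dots\ge\ell_n>0$.
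\begin{enumerate}
\item[(a)] The information thresholds are exactly the priors with $\rho_i\ne\phi_i$ for all $i$ and
\begin{equation}\label{law}
\boxed{\ \sum_i\frac{(\rho_i+\phi_i)^2}{\rho_i-\phi_i}=0\ }
\end{equation}
They form one connected hypersurface $\T_k$ for each gap $\ell_k>\ell_{k+1}$. The first, $\T_1$, is the boundary in $\Delta$ of the saturated region $\Sat=\{Z>\ell_2,\ \Theta>0\}$.

\item[(b)] If $\phi,\phi'\in\Sat$, then all their logarithmic pools lie in $\Sat$, and
\[
\lambda(\phi^{(t)})\le\lambda(\phi)^t\lambda(\phi')^{1-t}.
\]
Lowering any of the odds $\phi_j/\phi_1$ keeps a prior in $\Sat$ and does not increase $\lambda$.

\item[(c)] For all $\phi,\phi'\in\Sat$, with posteriors $\rho,\rho'$, and all $0<\alpha\le1$,
\begin{equation}\label{contract}
\boxed{\ D_\alpha(\rho\|\rho')\le\max\{\lambda(\phi),\lambda(\phi')\}\,D_\alpha(\phi\|\phi')\ }
\end{equation}
The factor is below $1$. For each $\phi\in\Sat$ it is attained in the limit along suitable $\phi'\to\phi$. For each such $\alpha$, every open set of priors on which updating never increases $D_\alpha$ is contained in $\Sat$.

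\item[(d)] If $\phi\in\Sat$, then $\phi_1+\rho_1>1$ and $1-\rho_1<\phi_e$. If $\phi_1+\rho_1\ge1+1/\Lambda$, then $\phi\in\Sat$. On $\T_1$,
\begin{equation}\label{band}
1\le\phi_1+\rho_1<1+1/\Lambda .
\end{equation}
Equality holds on the left if and only if $\ell_2=\dots=\ell_n$. For every $\Lambda$, the upper bound is best possible over systems with three classes.
\end{enumerate}
\end{thm}

When $n=2$, the sum in \eqref{law} equals $4(\phi_1+\rho_1-1)/(\rho_1-\phi_1)$, and we recover the identity of \cite{B22}. Parts (c) and (d) quantify, for every $n$, the assertion that the prior matters little beyond the threshold.

\subsection{Proof of the Threshold Law and of Convexity}
Use the coordinates $x_j=\log(\phi_j/\phi_1)$, which identify $\Delta$ with $\mathbb R^{n-1}$. Taking $v$ to be the indicator of class $j\ge2$ in \eqref{first} gives $\partial m/\partial x_j=-\rho_jf_j/V>0$. Also $\partial\log Z/\partial x_j=\rho_j-\phi_j$. This is negative when $\lambda\le1$, because then $Z\ge\mu>\ell_j$. Hence
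\begin{equation}\label{mono}
\frac{\partial\log\lambda}{\partial x_j}>0\qquad\text{wherever }\lambda\le1 .
\end{equation}
In particular, every neighbourhood of a point of $\T_1$ contains priors with $\lambda<1$ and priors with $\lambda>1$. Together with Lemmas \ref{sheets} and \ref{secular}, this proves (a).

Let $x\in\Sat$ and let $x'\le x$ coordinatewise. By \eqref{mono}, $\lambda$ is nonincreasing along the segment from $x$ to $x'$ for as long as $\lambda\le1$. It starts below $1$, so it never reaches $1$. This proves the last assertion of (b). It also shows that $\Sat$ is connected, since any two of its points are joined within $\Sat$ to their coordinatewise minimum.

We pass from local to global convexity by a continuity argument, in the manner of the Tietze--Nakajima theorem. Fix $x\in\Sat$, and let $U$ be the set of $x'\in\Sat$ with $[x,x']\subset\Sat$. This set is open and contains $x$. For $x'\in U$, Lemma \ref{key} shows that $\log\lambda$ is convex on $[x,x']$, so
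\[
\lambda\le\max\{\lambda(x),\lambda(x')\}\quad\text{on }[x,x'] .
\]
By continuity, this inequality persists when $x'\in\Sat$ is a limit of points of $U$. Its right side is then below $1$, so $x'\in U$. Thus $U$ is also closed in $\Sat$, and $U=\Sat$. Therefore $\Sat$ is convex in the coordinates $x$, and $\log\lambda$ is convex on it. This proves (b). \qed

\subsection{Proof of the Contraction Inequality}
Let $\theta=\max\{\lambda(\phi),\lambda(\phi')\}$ and $v_i=\log(\phi_i/\phi_i')$. Define
\[
\psi(t)=\log\sum_i\phi_i^{\,t}(\phi_i')^{1-t},\qquad \chi(t)=\log\sum_i\rho_i^{\,t}(\rho_i')^{1-t}.
\]
Both functions vanish at $0$ and $1$. Pooling commutes with updating, and $\log(\rho_i/\rho_i')$ differs from $v_i$ by a constant. So (b) gives, for $0\le t\le1$,
\[
\chi''(t)=\Var_{\rho(\phi^{(t)})}v\le\theta\Var_{\phi^{(t)}}v=\theta\psi''(t).
\]
The function $\theta\psi-\chi$ is thus convex and vanishes at both endpoints. Hence $-\chi(\alpha)\le-\theta\psi(\alpha)$. Dividing by $1-\alpha$ proves \eqref{contract} for $\alpha<1$, and letting $\alpha\to1$ proves it for $\alpha=1$.

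Sharpness follows from \eqref{local} with $v=f$. For the same reason, an open set on which $D_\alpha$ never increases has $\lambda\le1$ throughout. By \eqref{mono} it contains no point with $\lambda=1$, so it lies in $\Sat$. This proves (c). \qed

\subsection{Proof of $1\le\phi_1+\rho_1<1+1/\Lambda$}\label{scalar}
Rescale the likelihoods so that $\ell_1=1$ and $\ell_2=r=1/\Lambda$. Then $Z=\phi_1/\rho_1$. For $0\le\xi\le1$ put
\[
B(\xi)=\xi\big(1-(1-r)\xi\big),\qquad K(\xi)=\frac{r\xi}{1-(1-r)\xi}.
\]

If $v$ is the indicator of class 1, then
\[
\Var_\phi v-\Var_\rho v=(\rho_1-\phi_1)(\phi_1+\rho_1-1),
\]
and $\rho_1>\phi_1$. So $\phi_1+\rho_1>1$ on $\Sat$, and $\phi_1+\rho_1\ge1$ on $\T_1$. Equality on $\T_1$ means that this indicator attains $\lambda$. By Lemma \ref{secular}, that happens exactly when $f_2=\dots=f_n$, or equivalently $\ell_2=\dots=\ell_n$.

Since $\ell_j\le r$ for $j\ge2$, every prior satisfies
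\begin{equation}\label{odds}
\frac{\rho_1}{1-\rho_1}\ge\Lambda\frac{\phi_1}{1-\phi_1},\qquad\text{equivalently}\qquad\phi_1\le K(\rho_1).
\end{equation}
On $\Sat$ we have $\phi_1>1-\rho_1$. Then \eqref{odds} gives $\rho_1/(1-\rho_1)>\sqrt\Lambda$, that is, $1-\rho_1<\phi_e$.

Next, $F(\mu)=0$ implies $\rho_1/(1-\mu)\le(1-\rho_1)/(\mu-r)$. Hence $\mu\le1-(1-r)\rho_1$, and
\begin{equation}\label{upper}
\lambda\le B(\rho_1)/\phi_1 .
\end{equation}
If $\lambda\ge1$, it follows that $\phi_1+\rho_1\le B(\rho_1)+\rho_1<1+r$, because $B(\xi)+\xi$ increases strictly on $[0,1]$. This gives the upper bound in \eqref{band} and the sufficient condition for $\phi\in\Sat$.

For sharpness, let $\rho_e=1-\phi_e=1/(1+\sqrt r)$. We have $B(\rho_e)=K(\rho_e)=\phi_e$, and $B<K$ on $(\rho_e,1)$. For $\rho_e<\xi<1$, $0<p<K(\xi)$ and small $\varepsilon>0$, consider
\begin{equation}\label{family}
\ell=(1,r,\varepsilon),\qquad \phi=\Big(p,\ \frac{p(1-\xi)}{r\xi},\ 1-\frac p{K(\xi)}\Big).
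\end{equation}
As $\varepsilon\to0$, we have $Z\to p/\xi$ and $\rho\to(\xi,1-\xi,0)$, locally uniformly in $p$. On $(r,1)$ the function $F$ converges to a strictly increasing function with root $1-(1-r)\xi$. So $\mu$ converges to that root, and
\begin{equation}\label{limit}
\lambda\to B(\xi)/p .
\end{equation}
By the intermediate value theorem there are points of $\T_1$ with $p\to B(\xi)$ as $\varepsilon\to0$. At these points $\phi_1+\rho_1\to B(\xi)+\xi$, which approaches $1+r$ as $\xi\to1$. This completes the proof of Theorem \ref{main}. \qed

\subsection{Arbitrary Hypothesis Spaces}
Inequality \eqref{contract} does not involve $n$, and it extends to any measurable space. Let $\ell\ge0$ be a bounded measurable likelihood. For a prior $P$ with $Z=\E_P\ell>0$ and posterior $Q$, let $\lambda(P)$ be the least nonnegative constant such that $\Var_Qv\le\lambda(P)\Var_Pv$ for all bounded measurable $v$.

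\begin{cor}
Let $P,P'$ be mutually absolutely continuous, with $\theta=\max\{\lambda(P),\lambda(P')\}<1$. If $0<\alpha\le1$ and $D_\alpha(P\|P')<\infty$, then $D_\alpha(Q\|Q')\le\theta D_\alpha(P\|P')$.
\end{cor}

\begin{proof}
We use three facts from \cite{vEH}. The divergence $D_\alpha$ is the supremum of its values on finite partitions. These values do not decrease under refinement. Finally, $D_\alpha$ is lower semicontinuous under setwise convergence.

Scale so that $\ell\le1$. Choose a simple function $\ell^\varepsilon$ with $\ell<\ell^\varepsilon\le\ell+\varepsilon$, and let $Q_\varepsilon,Q'_\varepsilon$ be its posteriors. If $\E_Pv=0$ and $\E_Pv^2=1$, then $c=\E_Qv$ satisfies $|c|\le1/Z$, and
\[
Z\Var_{Q_\varepsilon}v\le\E_P[\ell^\varepsilon(v-c)^2]\le Z\theta+\varepsilon(1+Z^{-2}).
\]
The same argument applies to $P'$. So both influences under $\ell^\varepsilon$ are at most some $\theta_\varepsilon$ with $\theta_\varepsilon\to\theta$. Take $\varepsilon$ small enough that $\theta_\varepsilon<1$.

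Consider a finite partition on whose cells $\ell^\varepsilon$ is constant, and discard the null cells. If one cell remains, both divergences on the partition vanish. Otherwise we have a finite system in which both priors have influence at most $\theta_\varepsilon$. Its largest likelihood belongs to only one cell. Indeed, if two cells shared it, a mean-zero function supported on them would have variance ratio at least $1$. Theorem \ref{main}(c) therefore bounds the posterior divergence on the partition by $\theta_\varepsilon D_\alpha(P\|P')$. Taking the supremum gives $D_\alpha(Q_\varepsilon\|Q'_\varepsilon)\le\theta_\varepsilon D_\alpha(P\|P')$. Now let $\varepsilon\to0$.
\end{proof}

\subsection{Can the hypotheses be relaxed?}
Neither the level $\lambda=1$ nor the order $\alpha=1$ can be exceeded.

\subsubsection{Scenario 1: influence above 1}
Fix $\theta>1$ and $0<\alpha<1$, and choose $z\in(1/\theta,1)$. Take
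\[
\ell=(1,1-\varepsilon,\varepsilon),\quad \phi=(z,\varepsilon,1-z-\varepsilon),\quad \phi'=(\varepsilon,z,1-z-\varepsilon).
\]
Both priors have $\lambda<1/Z$, and $Z\to z$ as $\varepsilon\to0$. So both influences are eventually below $\theta$. The prior divergence tends to the finite number $\log(1-z)/(\alpha-1)$. The posteriors tend to $(1,0,0)$ and $(0,1,0)$, so their divergence tends to infinity. Thus, for $\alpha<1$, a bound $\theta>1$ on the two local influences gives \emph{no} bound on the ratio of divergences that is valid for all systems, however close $\theta$ is to $1$.

\subsubsection{Scenario 2: order above 1}
Fix $\alpha>1$ and $r\in(0,1)$, and choose $z\in(r,r^{1/\alpha})$. Take $\ell=(1,r,\varepsilon)$ and $\phi=(z,\varepsilon,1-z-\varepsilon)$. As $\varepsilon\to0$, the right side of \eqref{upper} tends to $r/z<1$. We may therefore fix $\varepsilon$ so that $\phi\in\Sat$ and $Z^\alpha<r$.

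By Theorem \ref{main}(b), $\phi'=(1-\delta-\delta^2,\delta^2,\delta)$ lies in $\Sat$ for small $\delta$. As $\delta\to0$, class 2 dominates the sums that define both divergences, and
\[
D_\alpha(\rho\|\rho')-D_\alpha(\phi\|\phi')\longrightarrow\frac{\log(r/Z^\alpha)}{\alpha-1}>0 .
\]

\subsection{A Thought Experiment with Three Classes}
We adapt the marital status example of \cite{B22}. Two people may be spouses, unmarried partners, or friends. Suppose that they share an address with probabilities $\ell=(0.9,0.6,0.1)$ in these three cases, and that a shared address is observed. Table 2 compares three observers.

\begin{center}
\begin{tabular}{|c|c|c|c|l|}
\hline
\multicolumn{5}{|l|}{\textbf{Table 2. Three priors and the same evidence}}\\ \hline
$\phi$ & $\rho$ & $\phi_1+\rho_1$ & $\lambda$ & Position\\ \hline
$(4,2,4)/10$ & $(9,3,1)/13$ & $1.09$ & $1.30$ & short of $\T_1$\\ \hline
$(43,32,9)/84$ & $(129,64,3)/196$ & $1.17$ & $1$ & on $\T_1$\\ \hline
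$(7,2,1)/10$ & $(63,12,1)/76$ & $1.53$ & $0.85$ & in $\Sat$\\ \hline
\end{tabular}
\end{center}

Merging the two rivals would place all three observers beyond the threshold, since $\phi_1+\rho_1>1$ in each row. Yet the evidence can enlarge a small disagreement with the first observer by about 30\%. Only the third is in the saturated region.

\subsection{When is a multiclass system adequate?}
A decision-maker may know only $\phi_1$ and $\Lambda$. Let $\phi_*(\Lambda)$ be the least number such that $\phi_1>\phi_*(\Lambda)$ implies $\phi\in\Sat$ in every system with leading ratio $\Lambda$. One might expect the worst case to put all the remaining prior mass on the strongest rival, which would give $\phi_*=\phi_e$. This is true only when the evidence is strong enough.

\begin{thm}
For every $\Lambda>1$,
\[
\phi_*(\Lambda)=
\begin{cases}
1/\Lambda, & 1<\Lambda\le2,\\[2pt]
\Lambda/\big(4(\Lambda-1)\big), & 2\le\Lambda\le4,\\[2pt]
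1/(1+\sqrt\Lambda), & \Lambda\ge4 .
\end{cases}
\]
In particular, $\phi_*(\Lambda)=\phi_e$ if and only if $\Lambda\ge4$.
\end{thm}

\begin{proof}
Use the notation of Section \ref{scalar}. By \eqref{odds} and \eqref{upper}, any prior outside $\Sat$ satisfies
\[
\phi_1\le\min\{B(\rho_1),K(\rho_1)\}.
\]
The function $K$ is increasing. The parabola $B$ has its vertex at $1/(2(1-r))$, which is at most $\rho_e$ exactly when $r\le1/4$.

Suppose $r\le1/4$. Then $K\le\phi_e$ on $[0,\rho_e]$ and $B\le\phi_e$ on $[\rho_e,1]$, so $\phi_*\le\phi_e$. The binary system shows that equality holds.

Suppose $r>1/4$. The maximum of $B$ on $[0,1]$ is an upper bound for $\phi_*$. It is attained in $(\rho_e,1]$ and exceeds $B(\rho_e)=\phi_e$. It equals $1/(4(1-r))$ if $r\le1/2$, and $r$ if $r\ge1/2$. Conversely, let $\rho_e<\xi<1$ and $0<p<B(\xi)$. By \eqref{limit}, the prior \eqref{family} lies outside $\Sat$ for small $\varepsilon$. Hence $\phi_*\ge\sup_{(\rho_e,1)}B=\max_{[0,1]}B$.
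\end{proof}

\section{Implications and Conclusion}
The identity $\phi+\rho=1$ is the two-class case of \eqref{law}. In any number of classes, the first hypersurface defined by that equation bounds the largest open region in which the evidence is certain to reduce disagreement. Inside the region, each observer can compute $\lambda$ from their own prior, and the larger of the two values controls their disagreement however far apart they start. Further evidence that favours class 1 over every rival keeps both observers in the region. In particular, $k$ updates with the same likelihoods multiply their divergence by at most $\max\{\lambda(\phi),\lambda(\phi')\}^k$.

These guarantees concern agreement between observers and do not show that the leading hypothesis is true. When $\Lambda\ge4$, they require only that each observer give the leading class a prior above $1/(1+\sqrt\Lambda)$, whatever the number of rivals.

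\begin{thebibliography}{99}

\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60(7):3797--3820, 2014.

\bibitem{McC} R. E. McCulloch. Local model influence. \emph{Journal of the American Statistical Association}, 84:473--478, 1989.

\bibitem{GW} P. Gustafson and L. Wasserman. Local sensitivity diagnostics for Bayesian inference. \emph{Annals of Statistics}, 23(6):2153--2167, 1995.

\bibitem{BP} J. K. Baksalary and F. Pukelsheim. A note on the matrix ordering of special C-matrices. \emph{Linear Algebra and its Applications}, 70:263--267, 1985.

\bibitem{Spr} B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36:055015, 2020.

\bibitem{WG} L. Wang and A. Gorodetsky. A global Lipschitz stability perspective for understanding approximate approaches in Bayesian sequential learning. arXiv:2507.20379, 2025.

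\bibitem{B20} J. Balayla. Prevalence threshold ($\phi_e$) and the geometry of screening curves. \emph{PLoS ONE}, 15(10):e0240215, 2020.

\bibitem{B21} J. Balayla. Prevalence threshold and bounds in the accuracy of binary classification systems. arXiv:2112.13289, 2021.

\bibitem{B22} J. Balayla. Information threshold, Bayesian inference and decision-making. arXiv:2206.02266, 2022.

\bibitem{Gen} C. Genest. A characterization theorem for externally Bayesian groups. \emph{Annals of Statistics}, 12(3):1100--1105, 1984.

\bibitem{Gol} G. H. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Review}, 15(2):318--334, 1973.

\end{thebibliography}
\end{document}
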